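\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ck}{\mathcal{C}^{(k)}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Barr}{\operatorname{Barr}_{\mathcal O}}

\title{\bf An Elementary Derivation of the Selective Likelihood for Distributed Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
ABSTRACT
\end{center}

We give a short, self-contained proof of the main result of Yuan, Teng and Zhou on distributed quantile regression: the joint Gaussian limit of the aggregated estimator and the randomization variables, and the selective likelihood that this limit determines. The proof has one estimate, which follows from a mean, a variance and the monotonicity of the quantile score. It controls the initial estimator, the kernel density estimator and the surrogate score. The selective likelihood is then read from a sum of squares with one term per machine. No exponential inequality or external result on quantile regression is used. Four moments replace sub-Gaussian tails, and two assumptions on the selected models are removed. We also supply the tuning conditions and scale factors omitted from the original statement, and show that the barrier approximation to the selective log-likelihood has a uniformly bounded error.

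\section{Introduction}

When one dataset is used both to choose a model and to draw conclusions in it, inference can be based on the distribution of the data given the choice. For the Lasso this amounts to conditioning on a polyhedron [8]. Data carving selects on part of the sample and uses the whole sample for inference [5], and it can be analyzed as a randomized Lasso [16]. Liu and Panigrahi [9] followed this route to obtain a selective likelihood for generalized linear models selected on several machines.

Quantile regression [7] is harder to treat because its score is discontinuous. Belloni and Chernozhukov [1] established rates for the $\ell_1$-penalized estimator, and Wang et al.\ [18] obtained selective inference by smoothing the loss. Chen et al.\ [3] wrote a Newton step as a least-squares fit to surrogate responses. Their analysis allows a growing dimension. It needs separate concentration bounds for the score and for a kernel density estimator, and it takes the rate and the support of the initial estimator as inputs.

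Yuan, Teng and Zhou [19] combined the methods of [3] and [9]. Their main result has two parts: a joint Gaussian limit (their Theorem 1) and the selective likelihood obtained by conditioning that limit (their Theorem 2). They reach it through three propositions, on the local estimators, the aggregated estimator and the randomization variables, under assumptions drawn from both earlier papers. We know of no other proof. The appendix of [19] was not part of the text available to us, so our comparison is with this announced route and with the two papers on which it rests.

This paper makes three contributions. First, we reduce all the analysis to one second-moment estimate, Lemma 1. Two devices make it sufficient. Centering the initial estimator at its noiseless counterpart confines the problem to balls of radius $O(n^{-1/2})$. Adding an artificial intercept turns the kernel estimator into an integral of one coordinate of the same score. Second, we condition in the coordinates of the independent machines, so the covariance matrix of the randomization variables is never inverted. Finally, we obtain the result under weaker distributional assumptions, and we add a short proof of the large-deviation approximation of [19] with a bounded error term.

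Several ingredients are classical. Passing from pointwise to uniform control by convexity or monotonicity is the method of Ritov [14], Pollard [13], Niemiro [11], and Hjort and Pollard [6]. Lemma 1 is a quantitative version, closest to Niemiro's treatment of subgradients. Comparison with a noiseless Lasso appears in van de Geer [17], and integration by parts for kernel estimators goes back to Nadaraya [10]. The change of variables through the Karush-Kuhn-Tucker (KKT) conditions is that of [16]. The view of a carved estimator as a sum of independent truncated and untruncated parts is used for a single split in [4,5].

Section 2 describes the setting and states the Gaussian limit. Section 3 gives the selective likelihood and its approximation. Section 4 contains three examples that explain our amendments to the original statement, and Section 5 discusses the scope of the results. The proofs are in the Appendix, where Sections A.1--A.4 form the complete proof of the main result.

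\section{Setup and the Joint Gaussian Limit}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_Q^2=v^\top Qv$, and $\Lambda_{\min}$ for the smallest eigenvalue. Index sets in subscripts select subvectors and submatrices, and $-E$ is the complement of $E$ in $[p]=\{1,\dots,p\}$. The letter $C$ denotes constants that do not depend on $n$.

Let $Y_i=X_i^\top\beta^*+\varepsilon_i$ for $i\in[n]$. The pairs $(X_i,\varepsilon_i)$ are independent copies of a fixed pair $(X,\varepsilon)\in\R^p\times\R$. The error is independent of $X$, with density $f$ and distribution function $F$, and $F(0)=\tau\in(0,1)$. Put
\[
\Sigma=\E(XX^\top),\qquad \sigma^2=\tau(1-\tau)/f^2(0).
\]
Machine $k\in\{0,\dots,K\}$ holds the $n_k$ observations indexed by $\Ck$. These sets partition $[n]$, and $n_k/n\to\alpha_k>0$. The limit in [19] is a fixed law on $\R^{p(K+1)}$, and accordingly $p$ and $K$ are fixed. The vector $\beta^*$ may depend on $n$.

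With $\rho_\tau(u)=u(\tau-\I\{u\le0\})$, machine $k$ computes
\begin{align*}
\tilde\beta^{(k)}&\in\arg\min_\beta\ \frac1{n_k}\sum_{i\in\Ck}\rho_\tau(Y_i-X_i^\top\beta)+\lambda_0\|\beta\|_1,\\
\hat f^{(k)}&=\frac1{n_kh}\sum_{i\in\Ck}G\Big(\frac{Y_i-X_i^\top\tilde\beta^{(k)}}h\Big),\\
\tilde Y_i&=X_i^\top\tilde\beta^{(k)}-\big(\I\{Y_i\le X_i^\top\tilde\beta^{(k)}\}-\tau\big)/\hat f^{(k)},\qquad i\in\Ck.
\end{align*}
Each local machine $k\in[K]$ then selects variables by
\[
\hat\beta^{\lambda,(k)}=\arg\min_\beta\ \frac1{2n_k}\sum_{i\in\Ck}(\tilde Y_i-X_i^\top\beta)^2+\lambda\|\beta\|_1.\tag{1}
\]
The factor $1/2$ matches the KKT conditions of [19] and only rescales $\lambda$. Let $\hat\Gamma^{(k)}\in\lambda\,\partial\|\hat\beta^{\lambda,(k)}\|_1$ be the subgradient in these conditions.

Fix a set $E\subseteq[p]$ of size $d\ge1$ that contains the support of $\beta^*$. It represents the realized union of the selected sets; conditioning on the selection comes in Section 3. Let $\hat\Sigma^{(k)}$ and $\hat\Sigma$ be the averages of $X_iX_i^\top$ over $\Ck$ and over $[n]$. The aggregated estimator weights the local least-squares fits of $\tilde Y$ on $X_E$ by the matrices $n_k\hat\Sigma^{(k)}_{E,E}$, so it equals the pooled fit. This estimator, the auxiliary statistic and the randomization variables are
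\begin{gather*}
\hat\beta_E=\hat\Sigma_{E,E}^{-1}\,\frac1n\sum_{i\in[n]}X_{i,E}\tilde Y_i,\qquad
\hat\beta^\perp_{-E}=\frac1n\sum_{i\in[n]}X_{i,-E}\big(X_{i,E}^\top\hat\beta_E-\tilde Y_i\big),\\
\omega^{(k)}=\frac1n\sum_{i\in[n]}X_i\big(X_i^\top\hat\beta^{\lambda,(k)}-\tilde Y_i\big)-\frac1{n_k}\sum_{i\in\Ck}X_i\big(X_i^\top\hat\beta^{\lambda,(k)}-\tilde Y_i\big).
\end{gather*}
Let $\Omega$ stack $\omega^{(1)},\dots,\omega^{(K)}$. The inverses above exist with probability tending to one, and the statistics may be defined arbitrarily otherwise.

\medskip
\textbf{Assumption 1}. The density $f$ is bounded and Lipschitz, and $f(0)>0$.

\textbf{Assumption 2}. $\E\|X\|^4<\infty$, and $\Sigma$ is positive definite.

\textbf{Assumption 3}. The kernel $G$ is Lipschitz, vanishes outside $(-1,1)$ and integrates to one.

\textbf{Assumption 4}. The tuning parameters $\lambda_0\ge0$, $\lambda>0$ and $h>0$ are non-random. With $r_n=\lambda_0+n^{-1/2}$ and $w_n(r)=\sqrt n\,r^2+r^{1/(p+3)}$,
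\[
\lambda\to0,\qquad \frac{r_n}h\,w_n(r_n+h)\to0.\tag{2}
\]

Assumptions 1--3 follow from those of [19]. We do not need sub-Gaussian or centered covariates, the irrepresentable condition, or Assumption 5 of [19] on predictors missed by a machine.

The theorems of [19] place no condition on the tuning parameters, but they are false without one (Examples 1 and 2). The second part of (2) holds in each of the following cases.
\begin{itemize}
\item[(a)] $r_n=O(h)$ and $\sqrt n\,r_nh\to0$. This includes $h\asymp r_n$, the rule of [3], for every $\lambda_0=o(n^{-1/4})$.
\item[(b)] $\lambda_0=O(n^{-1/2}\log^an)$ and $n^{-1/2}\log^{-a}n\le h\le n^{-b}$ for some $a,b>0$. This includes the bandwidth $c_h\sqrt{s\log p/n_k}$ of [19], where $s$ is the sparsity, with any penalty of the usual order $\sqrt{\log p/n}$ or $\sqrt{\log n/n}$.
\end{itemize}
The values of $\lambda_0$ and $h$ may differ between machines if (2) holds on each.

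All the statistics above are determined by the Gram matrices and the local surrogate scores
\[
\xi^{(k)}=\frac1{n_k}\sum_{i\in\Ck}X_i(\tilde Y_i-X_i^\top\beta^*).
\]

\textbf{Proposition 1}. Under Assumptions 1--4, for $k=0,\dots,K$,
\[
\xi^{(k)}=-\frac1{f(0)\,n_k}\sum_{i\in\Ck}X_i\big(\I\{\varepsilon_i\le0\}-\tau\big)+o_p(n^{-1/2}).\tag{3}
\]

Appendices A.1 and A.2 contain the proof. The first part of the main result follows by linear algebra.

\medskip
\textbf{Theorem 1}. Under Assumptions 1--4,
\[
\sqrt n\begin{pmatrix}\hat\beta_E-\beta_E^*\\ \hat\beta_{-E}^\perp\\ \Omega\end{pmatrix}
\Rightarrow\mathcal N\left(0,\ \sigma^2\begin{pmatrix}
\Sigma_{E,E}^{-1}&0&0\\
0&\Sigma_{-E,-E}-\Sigma_{-E,E}\Sigma_{E,E}^{-1}\Sigma_{E,-E}&0\\
0&0&U\otimes\Sigma\end{pmatrix}\right),
\]
where $U=\operatorname{diag}(\alpha_1^{-1},\dots,\alpha_K^{-1})-\mathbf 1_{K\times K}$.

\medskip
See Appendix A.3 for the proof. The first block is $\sigma^2(\Sigma_{E,E})^{-1}$, as Proposition 2 of [19] also requires. It is denoted there by $D_{E,E}$ and described as a submatrix of $\sigma^2\Sigma^{-1}$, which is correct only when $\Sigma_{E,-E}=0$.

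\section{The Selective Likelihood}

In [19] the selective distribution is defined by conditioning the limit law of Theorem 1 on the selection event. We first write this definition out. The KKT conditions of (1) are exactly
\[
\hat\Sigma\hat\beta^{\lambda,(k)}+\hat\Gamma^{(k)}
=\hat\Sigma_{[p],E}\,\hat\beta_E-\begin{pmatrix}0\\ \hat\beta^\perp_{-E}\end{pmatrix}+\omega^{(k)},\tag{4}
\]
with the coordinates in $E$ listed first. Put $\mu=\sqrt n\beta_E^*$, and let $(T-\mu,T^\perp,\omega_\infty^{(1)},\dots,\omega_\infty^{(K)})$ have the Gaussian law of Theorem 1. Thus $T$ represents $\sqrt n\hat\beta_E$. On the $\sqrt n$ scale, with $\Sigma$ in place of $\hat\Sigma$, equation (4) becomes
\[
\Sigma L^{(k)}+\Gamma^{(k)}=W^{(k)}:=\Sigma_{[p],E}\,T-\begin{pmatrix}0\\T^\perp\end{pmatrix}+\omega_\infty^{(k)},
\qquad \Gamma^{(k)}\in\sqrt n\lambda\,\partial\|L^{(k)}\|_1.\tag{5}
\]
These are the KKT conditions of a strictly convex problem, so they determine $(L^{(k)},\Gamma^{(k)})$. We call this the Gaussian model.

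Fix sets $E^{(k)}$ with union $E$, signs $s^{(k)}\in\{\pm1\}^{E^{(k)}}$, and vectors $z^{(k)}\in[-1,1]^{-E^{(k)}}$. Let $\gamma^{(k)}=\lambda(s^{(k)},z^{(k)})\in\R^p$ be the corresponding subgradient. Define $B^{(k)}=L^{(k)}_{E^{(k)}}$ and $Z^{(k)}=\Gamma^{(k)}_{-E^{(k)}}/(\sqrt n\lambda)$. Let $B,Z,s,z$ be the vectors stacked over $k\in[K]$, and let $\mathcal O=\{b:\sign(b)=s\}$. The selection event is
\[
\big\{\operatorname{supp}L^{(k)}=E^{(k)}\text{ for all }k\in[K],\quad B\in\mathcal O,\quad Z=z\big\}.\tag{6}
\]
Conditioning on $Z=z$ is understood through densities.

Set
\[
Q=\sigma^{-2}\Sigma_{E,E},\qquad g^{(k)}=\sigma^{-2}\sqrt n\,\gamma_E^{(k)},\qquad
\bar g=\sum_{j=1}^K\frac{\alpha_j}{\alpha_0}g^{(j)}.
\]
Define $\Xi,\Psi,t$ by their blocks, for $j,k\in[K]$,
\begin{gather*}
\{\Xi^{-1}\}_{j,k}=\Big(\alpha_k\I\{j=k\}+\frac{\alpha_j\alpha_k}{\alpha_0}\Big)Q_{E^{(j)},E^{(k)}},\\
\{\Xi^{-1}\Psi\}_k=\frac{\alpha_k}{\alpha_0}Q_{E^{(k)},E},\qquad
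\{\Xi^{-1}t\}_k=-\alpha_k\big(g^{(k)}+\bar g\big)_{E^{(k)}},
\end{gather*}
and define $\Theta,\Pi,\kappa$ by
\[
\Theta^{-1}=\frac1{\alpha_0}Q-\Psi^\top\Xi^{-1}\Psi,\qquad
\Theta^{-1}\Pi=Q,\qquad
\Theta^{-1}\kappa=\Psi^\top\Xi^{-1}t+\bar g.
\]
These are the definitions of [19] with two scale factors restored. The factor $\sigma^{-2}$ multiplies every occurrence of $\Sigma$ and $\gamma^{(k)}$, and $\gamma^{(k)}$ is put on the $\sqrt n$ scale. Example 3 shows that the printed definitions cannot be used unchanged. Write $\varphi(\cdot;m,V)$ for the $\mathcal N(m,V)$ density.

\medskip
\textbf{Theorem 2}. Under the assumptions of Theorem 1, the matrices $\Xi$ and $\Theta$ are well defined and positive definite. Given the event (6), the pair $(T,B)$ has density
\[
\frac1{c(\mu)}\,\varphi(x;\Pi\mu+\kappa,\Theta)\,\varphi(b;\Psi x+t,\Xi)\,\I\{b\in\mathcal O\},\tag{7}
\]
where
\[
c(\mu)=\int_{\R^d}\int_{\mathcal O}\varphi(x;\Pi\mu+\kappa,\Theta)\,\varphi(b;\Psi x+t,\Xi)\,db\,dx.
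\]
Hence, up to a factor free of $\beta_E$, the selective likelihood is
\[
\beta_E\ \longmapsto\ \frac{\varphi\big(\sqrt n\hat\beta_E;\ \Pi\sqrt n\beta_E+\kappa,\ \Theta\big)}{c(\sqrt n\beta_E)}.\tag{8}
\]

Appendix A.4 gives the proof. The integral $c(\sqrt n\beta_E)$ is the quantity denoted by $\PP[\sqrt n\hat B\in\mathcal O\mid\hat Z=z]$ in [19].

The two remaining statements are supplements and are not used in proving Theorems 1 and 2. The first shows that the Gaussian model also reproduces the selection step, whatever the signal strength.

\medskip
\textbf{Proposition 2}. Under Assumptions 1--4, the vectors
\[
\sqrt n\big(\hat\beta_E,(\hat\beta^{\lambda,(k)},\hat\Gamma^{(k)})_{k\in[K]}\big)
\quad\text{and}\quad
\big(T,(L^{(k)},\Gamma^{(k)})_{k\in[K]}\big)
\]
can be coupled so that their difference is $o_p(1)$ and $\PP(\sign\hat\beta^{\lambda,(k)}=\sign L^{(k)}\text{ for all }k)\to1$.

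\medskip
This is proved in Appendix A.5. The second supplement concerns the barrier approximation of Panigrahi and Taylor [12]. Let $\Barr(b)=\sum_i\log\{1+1/(s_ib_i)\}$ and
\[
\mathcal L(\mu)=\inf_{x\in\R^d,\ b\in\mathcal O}\Big\{\tfrac12\|x-\Pi\mu-\kappa\|^2_{\Theta^{-1}}+\tfrac12\|b-\Psi x-t\|^2_{\Xi^{-1}}+\Barr(b)\Big\}.
\]

\textbf{Theorem 3}. There is a constant $C$, depending only on $\Xi$, $\Psi$ and $\Theta$, such that
\[
|\log c(\mu)+\mathcal L(\mu)|\le C\qquad\text{for all }\mu,\ \kappa\text{ and }t.
\]

The proof is in Appendix A.6. The three matrices do not depend on $n$. If $\mu$ is $a_n$ times a fixed vector and $a_n\to\infty$, then $a_n^{-2}\mathcal L(\mu)$ is the quantity $L_n$ of [19]. Thus $a_n^{-2}\log c(\mu)+L_n=O(a_n^{-2})$. This is the conclusion of their Theorem 3 for the normalizing constant in (8), with limit zero and without their Assumptions 6 and 7.

\section{Examples}

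Take $p=K=1$, $E=E^{(1)}=\{1\}$, $n_0=n_1$, $X\sim\mathcal N(0,1)$, $\beta^*=2$, $\tau=1/2$, and $G(u)=\frac{15}{16}(1-u^2)^2\I\{|u|\le1\}$. In the first two examples $f(u)=e^{-|u|}/2$, so that $\sigma^2=1$. Assumptions 1--5 of [19] hold in all three.

\medskip
\textbf{Example 1} (the penalty $\lambda$). Let $\lambda_0=h=n^{-1/2}$ and $\lambda=1$. Proposition 1 does not involve $\lambda$ and still holds. Since (1) is soft thresholding, $\hat\beta^{\lambda,(1)}-\beta^*\to-1$ in probability. By (A.5) below, $\omega^{(1)}$ is, up to $o_p(n^{-1/2})$, the local average minus the pooled average of $X_i\sign(\varepsilon_i)+X_i^2$. The limit law of $\sqrt n\,\omega^{(1)}$ therefore has variance $3$ instead of $1$.

\medskip
\textbf{Example 2} (the product $\lambda_0h$). Let $\lambda_0=n^{-2/5}$ and $h=n^{-1/10}$, so that $r_n=O(h)$ and $\sqrt n\,r_nh\to1$. Step 1 of Appendix A.2 needs only $w_n(r_n)\to0$. In its notation it gives $\tilde\delta=O_p(\lambda_0)$ and $S_X(\tilde\delta)=-\lambda_0+O_p(n^{-1/2})$. Replacing the residuals by the errors changes $\hat f^{(k)}$ by $O_p(\lambda_0/h^2)=o_p(h)$. The resulting average has variance $O(1/(nh))=o(h^2)$ and mean $\int G(u)f(hu)\,du=\frac12-\frac5{32}h+O(h^2)$. By (A.4), the expansion (3) acquires the extra term $\frac58\lambda_0h$. The limit law of $\sqrt n(\hat\beta_E-\beta_E^*)$ then has mean $5/8$. So the condition $\sqrt n\,r_nh\to0$ in case (a) cannot be relaxed to boundedness.

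\medskip
\textbf{Example 3} (the scale factor). For standard Cauchy errors, $\sigma^2=\pi^2/4$. The definitions printed in [19] give $\Xi=\Psi=1$ and $\Theta^{-1}=8/\pi^2-1$, which is negative. Those of Section 3 give $\Theta=\sigma^2$.

\section{Discussion}

The non-smooth loss enters the argument only through Proposition 1. The remaining proofs apply to any surrogate response whose local scores are independent and asymptotically $\mathcal N(0,\sigma^2\Sigma/n_k)$.

As in [19], the selective likelihood is that of the limit law. Proposition 2 links it to the sample for selected sets and signs whose probability stays bounded away from zero. It does not assert convergence of finite-sample conditional laws at a single value of $z$, for which [9] assumes equicontinuous densities. Nor does it cover selection events of vanishing probability, which [18] treats for a smoothed loss. We have not revisited the formulas for the maximizer of the approximate likelihood in Theorem 4 of [19]. Finally, the net in Lemma 1 has size exponential in $p$, so a growing dimension would call for concentration bounds such as those of [3].

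\appendix
\section{Appendix}

\subsection{A linearization lemma}

Fix a machine $k$. In this section and the next, sums run over $\Ck$ and the superscript $(k)$ is dropped. Add an intercept by putting $A_i=(1,X_i^\top)^\top$ and $A=(1,X^\top)^\top$. For $\theta\in\R^{p+1}$ let
\[
S(\theta)=\frac1{n_k}\sum_iA_i\big(\I\{\varepsilon_i\le A_i^\top\theta\}-\tau\big),\qquad
R(\theta)=S(\theta)-S(0)-H\theta,
\]
where $H=f(0)\E(AA^\top)$. Neither map involves $\beta^*$. Each indicator is nondecreasing in $A_i^\top\theta$, so $S$ is monotone: $(\theta'-\theta)^\top\{S(\theta')-S(\theta)\}\ge0$.

\medskip
\textbf{Lemma 1}. Under Assumptions 1 and 2, for each $M\ge1$ there is a constant $C$ such that, for $n^{-1/2}\le r\le1$ and non-random $\theta_0$ with $\|\theta_0\|\le Mr$,
\[
\E\sup_{\|\theta-\theta_0\|\le M/\sqrt n}\sqrt n\,\|R(\theta)\|\le Cw_n(r).
\]

\begin{proof}
Condition on $X$. Since $f$ is Lipschitz and bounded and $\E\|A\|^3<\infty$,
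\[
\begin{aligned}
\|\E R(\theta)\|&=\big\|\E\big[A\{F(A^\top\theta)-F(0)-f(0)A^\top\theta\}\big]\big\|\le C\|\theta\|^2,\\
\E\|R(\theta)-\E R(\theta)\|^2&\le n_k^{-1}\E\big[\|A\|^2\,|F(A^\top\theta)-F(0)|\big]\le C\|\theta\|/n.
\end{aligned}
\]
Put $\eta=n^{-1/2}r^{1/(p+3)}\le n^{-1/2}$. The ball of radius $(M+2)/\sqrt n$ about $\theta_0$ contains an $\eta$-net $\mathcal M$ with $|\mathcal M|\le Cr^{-(p+1)/(p+3)}$. Its points have norm at most $Cr$. Bounding a maximum of squares by their sum gives
\[
\E\max_{\mathcal M}\|R\|\le Cr^2+C(|\mathcal M|\,r/n)^{1/2}\le C(r^2+\eta).\tag{A.1}
\]

Now let $\|\theta-\theta_0\|\le M/\sqrt n$, and write $R(\theta)=\|R(\theta)\|e$ with $\|e\|=1$. Choose $\theta'\in\mathcal M$ within $\eta$ of $\theta+2\eta e$. Then $v=\theta'-\theta$ satisfies $v^\top e\ge\eta$ and $\|v\|\le3\eta$. By monotonicity,
\[
\eta\|R(\theta)\|\le v^\top R(\theta)\le v^\top R(\theta')+v^\top Hv\le3\eta\max_{\mathcal M}\|R\|+9\eta^2\|H\|.
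\]
Divide by $\eta$, take the supremum over $\theta$, and apply (A.1).
\end{proof}

\subsection{Proof of Proposition 1}

We have $r_nw_n(r_n+h)/h\ge\sqrt n\,r_n(r_n+h)$ and $\sqrt n\,r_n\ge1$. So (2) implies $r_n+h\to0$ and $w_n(r_n)\to0$.

Put $\tilde\delta=\tilde\beta-\beta^*$. For $\delta\in\R^p$, let $S_X(\delta)$ and $R_X(\delta)$ be the last $p$ coordinates of $S$ and $R$ at $\theta=(0,\delta)$. Then $S_X(\delta)$ is a subgradient of the loss $\ell(\delta)=n_k^{-1}\sum_i\rho_\tau(\varepsilon_i-X_i^\top\delta)$, and
\[
S_X(\delta)=S_X(0)+f(0)\Sigma\delta+R_X(\delta),\qquad S_X(0)=O_p(n^{-1/2}).\tag{A.2}
\]

\textbf{Step 1. The initial estimator.} Let $P(\delta)=\lambda_0\|\beta^*+\delta\|_1$, and let $\delta^\circ$ be the non-random minimizer of $\frac12f(0)\delta^\top\Sigma\delta+P(\delta)$. Then $-f(0)\Sigma\delta^\circ\in\partial P(\delta^\circ)$, so $\|\delta^\circ\|\le C\lambda_0$. Fix $M\ge\max(1,C)$, and let $\mathcal E_M=\{\|\tilde\delta-\delta^\circ\|\le M/\sqrt n\}$.

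Outside $\mathcal E_M$, take the point $\delta=\delta^\circ+v$ on the segment from $\delta^\circ$ to $\tilde\delta$ with $\|v\|=M/\sqrt n$, and take $g\in\partial P(\delta)$. The minimizer $\tilde\delta$ of the convex function $\ell+P$ lies beyond $\delta$ in the direction $v$. Hence $v^\top\{S_X(\delta)+g\}\le0$. Monotonicity of $\partial P$ gives $v^\top g\ge-f(0)v^\top\Sigma\delta^\circ$. Together with (A.2), these yield $v^\top\{S_X(0)+f(0)\Sigma v+R_X(\delta)\}\le0$, and so
\[
f(0)\Lambda_{\min}(\Sigma)\,M\le\sqrt n\|S_X(0)\|+\sqrt n\|R_X(\delta)\|.
\]
The first term on the right is $O_p(1)$ and does not depend on $M$. The second is $o_p(1)$ for each $M$, by Lemma 1 with $\theta_0=(0,\delta^\circ)$ and $r=r_n$. Therefore $\lim_{M\to\infty}\liminf_n\PP(\mathcal E_M)=1$. The same bound from Lemma 1, now used on $\mathcal E_M$, and (A.2) give
\[
\tilde\delta=O_p(r_n),\qquad R_X(\tilde\delta)=o_p(n^{-1/2}),\qquad S_X(\tilde\delta)=O_p(r_n).\tag{A.3}
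\]

\textbf{Step 2. The density estimator.} For every real $y$ we have $G(y/h)=-\int_{-1}^1G'(u)\I\{y\le hu\}\,du$. Also $\int G'=0$ and $-\int uG'(u)\,du=1$. Average the first identity over the residuals $y=\varepsilon_i-X_i^\top\tilde\delta$. With $S_1$ and $R_1$ denoting the intercept coordinates,
\[
\hat f=-\frac1h\int_{-1}^1G'(u)\,S_1(hu,\tilde\delta)\,du
=f(0)-\frac1h\int_{-1}^1G'(u)\,R_1(hu,\tilde\delta)\,du.
\]
The second equality holds because $(S_1-R_1)(hu,\tilde\delta)$ is $f(0)hu$ plus a term free of $u$. For each $u$, apply Lemma 1 with $\theta_0=(hu,\delta^\circ)$ and $r=r_n+h$. Integrating over $u$ gives
\[
\E\big[\sqrt n\,r_n\,|\hat f-f(0)|\;\I(\mathcal E_M)\big]\le C\,\frac{r_n}h\,w_n(r_n+h)\to0.
\]
Thus $\hat f\to f(0)$ in probability, and $r_n\{1/f(0)-1/\hat f\}=o_p(n^{-1/2})$.

\medskip
\textbf{Step 3. The surrogate score.} By the definition of $\tilde Y_i$, we have $\xi=\hat\Sigma\tilde\delta-S_X(\tilde\delta)/\hat f$. Using (A.2),
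\[
\xi+\frac{S_X(0)}{f(0)}=(\hat\Sigma-\Sigma)\tilde\delta+\Big(\frac1{f(0)}-\frac1{\hat f}\Big)S_X(\tilde\delta)-\frac{R_X(\tilde\delta)}{f(0)}.\tag{A.4}
\]
Assumption 2 gives $\hat\Sigma-\Sigma=O_p(n^{-1/2})$. By (A.3) and Step 2, each term on the right is $o_p(n^{-1/2})$. This is (3). \qed

\subsection{Proof of Theorem 1}

By Proposition 1 and the central limit theorem, the vectors $\sqrt n\,\xi^{(k)}$, $0\le k\le K$, converge jointly in law to independent vectors $N_k\sim\mathcal N(0,\sigma^2\Sigma/\alpha_k)$. Put $\bar\xi=\sum_{k=0}^K(n_k/n)\xi^{(k)}$ and $\bar N=\sum_{k=0}^K\alpha_kN_k$. Since $\beta^*_{-E}=0$, the definitions give
\[
\begin{gathered}
\hat\beta_E-\beta_E^*=\hat\Sigma_{E,E}^{-1}\bar\xi_E,\qquad
\hat\beta^\perp_{-E}=\hat\Sigma_{-E,E}\hat\Sigma_{E,E}^{-1}\bar\xi_E-\bar\xi_{-E},\\
\omega^{(k)}=\xi^{(k)}-\bar\xi+(\hat\Sigma-\hat\Sigma^{(k)})(\hat\beta^{\lambda,(k)}-\beta^*).
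\end{gathered}\tag{A.5}
\]
The KKT conditions of (1) can be written as
\[
\hat\Sigma^{(k)}(\hat\beta^{\lambda,(k)}-\beta^*)+\hat\Gamma^{(k)}=\xi^{(k)}.\tag{A.6}
\]
Since $\|\hat\Gamma^{(k)}\|_\infty\le\lambda\to0$, they show that $\hat\beta^{\lambda,(k)}-\beta^*=o_p(1)$. The last term in (A.5) is therefore $o_p(n^{-1/2})$. By Slutsky's lemma, the vector in Theorem 1 converges in law to
\[
\Big(\Sigma_{E,E}^{-1}\bar N_E,\quad \Sigma_{-E,E}\Sigma_{E,E}^{-1}\bar N_E-\bar N_{-E},\quad (N_k-\bar N)_{k\in[K]}\Big).\tag{A.7}
\]
We have $\operatorname{Cov}(N_k,\bar N)=\operatorname{Var}(\bar N)=\sigma^2\Sigma$. So the differences $N_k-\bar N$ are uncorrelated with $\bar N$ and have covariance $\sigma^2U\otimes\Sigma$. The second entry of (A.7) is minus the residual of $\bar N_{-E}$ after regression on $\bar N_E$. It is thus uncorrelated with the first entry, and both have the stated covariances. \qed

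\subsection{Proof of Theorem 2}

Realize the Gaussian model by (A.7). Substitution in (5) gives
\[
W^{(k)}=\Sigma_{[p],E}\,\mu+N_k,\qquad T=\sum_{k=0}^K\alpha_kT_k,\qquad\text{where }T_k=\mu+\Sigma_{E,E}^{-1}N_{k,E}.
\]
Here $T_0\sim\mathcal N(\mu,(\alpha_0Q)^{-1})$ and $W^{(1)},\dots,W^{(K)}$ are independent, and $T_k=\Sigma_{E,E}^{-1}W_E^{(k)}$ for $k\ge1$.

By (5), machine $k$ selects $(E^{(k)},s^{(k)})$ exactly when
\[
W^{(k)}=\Sigma_{[p],E^{(k)}}b^{(k)}+\sqrt n\lambda\,(s^{(k)},\zeta^{(k)})\tag{A.8}
\]
with $\sign b^{(k)}=s^{(k)}$ and $\|\zeta^{(k)}\|_\infty\le1$. In that case $(B^{(k)},Z^{(k)})=(b^{(k)},\zeta^{(k)})$. The map $(b^{(k)},\zeta^{(k)})\mapsto W^{(k)}$ is an affine bijection of $\R^p$, since it is block triangular with diagonal blocks $\Sigma_{E^{(k)},E^{(k)}}$ and $\sqrt n\lambda I$. So on the event that these sets and signs are selected, the change from $(T_0,W^{(1)},\dots,W^{(K)})$ to $(T,B,Z)$ has constant Jacobian. It remains to evaluate the product of the $K+1$ normal densities at $(T,B,Z)=(x,b,z)$.

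Let $\bar b_k\in\R^E$ be $b^{(k)}$ padded with zeros. The values $x_k$ of the $T_k$ are given by
\[
Qx_k=Q\bar b_k+g^{(k)}\quad(k\ge1),\qquad
Qx_0=\frac1{\alpha_0}Q\Big(x-\sum_{j=1}^K\alpha_j\bar b_j\Big)-\bar g.\tag{A.9}
\]
For $k\ge1$ we have $N_k=\Sigma_{[p],E}(\bar b_k-\mu)+\sqrt n\gamma^{(k)}$. Hence
\[
\sigma^{-2}N_k^\top\Sigma^{-1}N_k=\|\bar b_k-\mu\|_Q^2+2(\bar b_k-\mu)^\top g^{(k)}+\text{const}=\|x_k-\mu\|_Q^2+\text{const},
\]
with constants free of $(x,b)$. The conditional density of $(T,B)$ is therefore proportional to $e^{-q(x,b)}\I\{b\in\mathcal O\}$, where
\[
q(x,b)=\frac12\sum_{k=0}^K\alpha_k\|x_k-\mu\|_Q^2.
\]

To identify $q$, differentiate it and substitute (A.9):
\begin{align*}
\nabla_{b^{(k)}}q&=\alpha_k\{Q(x_k-x_0)\}_{E^{(k)}}=\{\Xi^{-1}b-(\Xi^{-1}\Psi)x-\Xi^{-1}t\}_k,\\
\nabla_xq&=Q(x_0-\mu)=\alpha_0^{-1}Qx-(\Xi^{-1}\Psi)^\top b-\bar g-Q\mu.
\end{align*}
The affine map $(x,b)\mapsto(x_0,\dots,x_K)$ is injective, so the Hessian of $q$ is positive definite. The matrix $\Xi^{-1}$ is a diagonal block of this Hessian and $\Theta^{-1}$ is its Schur complement, so both are positive definite. By the definitions of $\Theta$, $\Pi$ and $\kappa$, the function
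\[
\tfrac12\|x-\Pi\mu-\kappa\|^2_{\Theta^{-1}}+\tfrac12\|b-\Psi x-t\|^2_{\Xi^{-1}}
\]
has the same two gradients. It thus differs from $q$ by a term free of $(x,b)$, and normalizing gives (7). Integrating out $b$ contributes the factor $\int_{\mathcal O}\varphi(b;\Psi x+t,\Xi)\,db$, which does not involve $\mu$. This proves (8). \qed

\subsection{Proof of Proposition 2}

Put $\hat W^{(k)}=\sqrt n(\Sigma\hat\beta^{\lambda,(k)}+\hat\Gamma^{(k)})$. Then $\sqrt n(\hat\beta^{\lambda,(k)},\hat\Gamma^{(k)})$ solves (5) with $\hat W^{(k)}$ in place of $W^{(k)}$. By (A.6),
\[
\hat W^{(k)}-\sqrt n\,\Sigma\beta^*=\sqrt n\,\xi^{(k)}+\sqrt n(\Sigma-\hat\Sigma^{(k)})(\hat\beta^{\lambda,(k)}-\beta^*)=\sqrt n\,\xi^{(k)}+o_p(1).
\]
These vectors and $\sqrt n\hat\beta_E-\mu$ converge jointly in law to $(N_1,\dots,N_K,T-\mu)$. By Skorokhod's theorem [2, Theorem 6.7], random vectors that converge in law have copies that converge almost surely. So we may assume that $\hat W^{(k)}-W^{(k)}\to0$ and $\sqrt n\hat\beta_E-T\to0$.

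For two solutions of (5), monotonicity of the subdifferential gives $\|L-L'\|_\Sigma^2\le(L-L')^\top(W-W')$. Hence $L$ and $\Gamma=W-\Sigma L$ are Lipschitz in $W$, uniformly in $n$. This proves the first claim.

By (A.8), each of the $3^p$ sign patterns corresponds to a polyhedron of values of $W$ with at most $2p$ bounding hyperplanes. If $W^{(k)}$ and $\hat W^{(k)}$ give different patterns, then $W^{(k)}$ is within $\|\hat W^{(k)}-W^{(k)}\|$ of one of these hyperplanes. A normal vector with a fixed nonsingular covariance lies within $\epsilon$ of any given hyperplane with probability at most $C\epsilon$. The patterns therefore differ with probability at most $C\epsilon+o(1)$, for every $\epsilon>0$. \qed

\subsection{Proof of Theorem 3}

Put $m=\Psi(\Pi\mu+\kappa)+t$ and $V=\Xi+\Psi\Theta\Psi^\top$. Integrating over $x$ in $c(\mu)$ and minimizing over $x$ in $\mathcal L(\mu)$ give
\[
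c(\mu)=\int_{\mathcal O}\varphi(b;m,V)\,db,\qquad
\mathcal L(\mu)=\min_{b\in\mathcal O}\Big\{\tfrac12\|b-m\|_{V^{-1}}^2+\Barr(b)\Big\}.
\]
After reflecting coordinates, we may take $\mathcal O$ to be the positive orthant. The objective diverges at its boundary and at infinity, so it has an interior minimizer $b^*$. The first-order condition says that $y=V^{-1}(b^*-m)$ has coordinates $y_i=1/\{b_i^*(1+b_i^*)\}$. We shift the integral to $b^*$, as one shifts to the corner of the orthant for the multivariate Mills ratio [15]:
\[
c(\mu)=\varphi(b^*;m,V)\int_{u>-b^*}\exp\big(-y^\top u-\tfrac12u^\top V^{-1}u\big)\,du.
\]
The matrix $V^{-1}$ lies between two positive multiples of the identity. So the last integral lies between two products $\prod_iI_a(b_i^*)$, with values $a>0$ that depend only on the eigenvalues of $V$, where
\[
I_a(v)=\int_{-v}^\infty\exp\Big(-\frac u{v(1+v)}-au^2\Big)\,du,\qquad v>0.
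\]
Restricting to $0\le u\le v/(1+v)$ gives $I_a(v)\ge e^{-1-a}v/(1+v)$. Dropping the quadratic term, or bounding the linear term by $1$, gives
\[
I_a(v)\le e\min\big\{v(1+v),\sqrt{\pi/a}\big\}\le Cv/(1+v).
\]
Since $\prod_ib_i^*/(1+b_i^*)=e^{-\Barr(b^*)}$, the ratio of $c(\mu)$ to $e^{-\mathcal L(\mu)}$ lies between two positive constants that depend only on $V$. \qed

\end{document}
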